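\documentclass[11pt, draftcls, onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite,enumerate,framed}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Mun}{M_{\mathrm{u}}}
\newcommand{\Mnu}{M_{\mathrm{nu}}}

\title{Finding Non-defective Items with Connected Pools: A Sharp Threshold on Tori and Separator Bounds for Bounded-Degree Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In non-defective subset recovery, non-adaptive group tests are used to find $N-\ell$ non-defective items among $N$ items, $K$ of which are defective. With arbitrary pools, $O(K\log N)$ tests suffice for $\ell\ge 2K$. Sharma and Murthy asked what happens when the pools are constrained by a graph. We study this question for connected pools. On the torus of fixed dimension $D\ge2$, suppose that $K\to\infty$, $\ell/K\to\infty$ and $\ell\le N^{1-\delta}$, and that $2D(D!)^{-1/D}\ell^{1-1/D}/K$ tends to $\phi$. We show that the least number of noiseless tests that works for every defective set is $(1-\phi+o(1))KN/\ell$ if $\phi<1$, and $\Theta(K\log N)$ if $\phi>1$. In two dimensions, the number of tests thus drops by a polynomial factor at $\ell=K^2/8$. Randomizing the design does not move this threshold. Dilution noise does: at any fixed positive dilution level, $O(K\log N)$ tests succeed with high probability on a given defective set whenever $\phi>0$. For every connected graph of bounded degree, we bound the number of noiseless tests from both sides by a packing number of large sets with small boundary. The two bounds agree up to logarithmic factors, after a logarithmic change in $K$ and a constant-factor change in $\ell$.
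\end{abstract}

\section{Introduction}
Group testing \cite{Dorfman} concerns a population of $N$ items that contains an unknown set of $K$ defective ones. A test is applied to a pool of items and reports whether the pool contains a defective. In the non-adaptive version, all pools are chosen before any outcome is seen.

Sharma and Murthy \cite{SM13,SM15} studied the task of finding $L$ \emph{non-defective} items. We write $\ell=N-L$ for the number of items that may be left undeclared. In \cite{SM15}, they gave efficient decoders for i.i.d.\ random pools. For a given defective set and fixed noise levels, their bounds are $O(K\log N)$ for every $L$, and $O(K\log K)$ when $L$ is a fixed fraction of $N$. They closed by asking for an extension to pools that must follow a path in a given graph. In this paper, we show how far such an extension can go.

Without a graph constraint, the problem is a form of list decoding. For $2K\le\ell\le N/2$, list-disjunct matrices \cite{DGV,Cher,INR}, applied to groups of $\lfloor\ell/2K\rfloor$ items, solve the noiseless problem with the optimal order of $K\log(N/\ell)$ tests. Small-error versions are treated in \cite{SC,MS}.

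The literature on graph constraints has concentrated on identifying the defective set exactly. Harvey et al.\ \cite{Harvey} studied faulty links in several topologies, and showed that a line needs linearly many tests. Cheraghchi et al.\ \cite{CKMS} used random walks as pools on rapidly mixing graphs. Spang and Wootters \cite{SW} obtained nearly optimal designs on edge expanders. The adaptive problem is treated in \cite{KZ}. The general non-adaptive guarantees in \cite{Harvey,CKMS,SW} need the degrees to be at least of order $K$. This is unavoidable, since an item surrounded by defectives can be examined only by testing it alone \cite[Prop.~4.3]{SW}.

In non-defective subset recovery, a few surrounded items can simply be left undeclared. Pooling can therefore remain useful when $K$ is far larger than the degree, which is the regime considered here. What matters is how large a region the defectives can fence in. Our contributions are the following.
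\begin{itemize}
\item On the torus of any fixed dimension $D\ge 2$, for $1\ll K\ll\ell\le N^{1-\delta}$, we locate a sharp threshold for noiseless recovery. On one side, the constraint costs only a constant factor. On the other, it costs a polynomial factor, and we find the exact leading constant for uniform recovery (Theorem~\ref{thm:torus}). The main difficulty is that pools fixed in advance must pass through every fence that falls slightly short of being closed.
\item In the same regime, we show that dilution noise can reduce the number of tests exponentially, for example from $\Omega(N/\log N)$ to $O(\log^2N)$ (Theorem~\ref{thm:dil}).
\item On every connected graph of bounded degree, we show that fences are the only obstruction to noiseless recovery. This holds up to logarithmic factors in the number of tests and in $K$, and a constant factor in $\ell$ (Theorem~\ref{thm:gen}).
\item On every planar graph, we show that noiseless uniform recovery needs $(1-o(1))KN/\ell$ tests when $\ell=o(K^2)$ (Theorem~\ref{thm:planar}).
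\end{itemize}

Section~\ref{sec:model} gives the model, Section~\ref{sec:res} the designs and theorems, and Section~\ref{sec:disc} their consequences. The proofs are in Section~\ref{sec:proofs} and the Appendix.

\noindent\textbf{Notation:} For a vertex set $A$, we write $\partial A$ for the set of vertices outside $A$ with a neighbor in $A$, and $e(A)$ for the number of edges leaving $A$. A set is \emph{clean} if it contains no defective, and \emph{dirty} otherwise. Logarithms are natural unless a base is shown.

\section{Signal Model}\label{sec:model}
The items are the vertices of a graph $G=(V,E)$ with $|V|=N$. The defective set $S$ has size $K$, and $K\le\ell<N$. As in \cite{CKMS}, a \emph{pool} is the vertex set of a walk, that is, any set that induces a connected subgraph. A \emph{design} is a list of pools. We use the noise model of \cite{SM15}, with dilution probability $u$ and additive noise probability $q$. The outcomes are independent, and
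\begin{equation}\label{eq:model}
\PP(\text{pool $P$ is negative})=(1-q)\,u^{|P\cap S|},\qquad 0^0=1.
\end{equation}
Tests are noiseless ($u=q=0$) unless stated otherwise. A decoder succeeds if it outputs $N-\ell$ items outside $S$.

We consider two guarantees. In \emph{uniform} recovery, one design and decoder succeed for every $S$. In \emph{non-uniform} recovery, a random design and decoder succeed with probability at least $1/2$ for each fixed $S$. The least numbers of noiseless tests are denoted by $\Mun$ and $\Mnu$, so $\Mnu\le\Mun$.

A vertex is \emph{certified} if it lies in a clean pool. Let $U(S)$ be the set of vertices that are not certified. If $|U(S)|\le\ell$, then the row based algorithm \textbf{RoAl} of \cite{SM15}, which outputs the items that occur in the most negative pools, succeeds. All our noiseless upper bounds use this decoder. The lower bounds rest on the following lemma, in which $m(A)$ is the number of pools contained in $A$. It extends the observation of \cite{SW} from one item to a region.

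\begin{lemma}\label{lem:fence}
\begin{enumerate}[(a)]
\item If a design permits uniform recovery, then $|U(S)|\le\ell$ for every set $S$ with $|S|<K$. In particular, $m(A)\ge K-|\partial A|$ whenever $|A\cup\partial A|>\ell$.
\item Suppose that a random design permits non-uniform recovery with $u=0$ and some $q$. If $|A|\ge\ell$ and $|\partial A|\le K$, then
\[
\EE\,m(A)\ge\tfrac13\bigl[(K-|\partial A|)\log_2(|A|/\ell)-2\bigr].
\]
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:fence}.

\section{Algorithms and Main Results}\label{sec:res}
\subsection{Noiseless Tests on the Torus}
Let $G=\ZZ_n^D$ with nearest-neighbor edges, where $D\ge2$ is fixed and $N=n^D$. Put
\[
\beta_D\triangleq\frac{2D}{(D!)^{1/D}},\qquad \sigma\triangleq K^{1/(D-1)}.
\]
The vertex-isoperimetric theorem of Wang and Wang \cite{WW} gives, for finite $A\subset\ZZ^D$,
\begin{equation}\label{eq:iso}
|\partial A|\ge(\beta_D-o(1))\,|A|^{1-1/D}\quad\text{as }|A|\to\infty,
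\end{equation}
with asymptotic equality for balls in the graph metric. So $K$ defectives can enclose a volume of order $\sigma^D$.

Our design has two parameters, $\epsilon\in(0,1)$ and an integer $h$. Let $s=\lceil\epsilon\sigma\rceil$ and $\bar s=\lceil8D^2\sigma\rceil$. Split $\ZZ_n$ into intervals with lengths in $[\bar s,2\bar s)$, and call their products \emph{blocks}. Split each interval further into intervals with lengths in $[s,2s)$, and call their products \emph{boxes}. Two boxes, or two blocks, are adjacent if an edge joins them. A \emph{surface} vertex is one with a neighbor outside its box. A \emph{segment} is the intersection of a box with a line parallel to the first axis. We fix one end of each segment as its \emph{foot}.

A \emph{route} from $y$ to $a$ changes the coordinates of $y$ to those of $a$, one coordinate at a time. It stays inside the box, or the pair of adjacent boxes or blocks, that contains both vertices. By default, the coordinates are changed in increasing order. A route inside a box that starts at a surface vertex $y$ instead begins with the coordinate normal to a fixed face containing $y$.

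We also fix a list of paths, called \emph{tunnels}, with repetitions allowed. Every edge between two boxes is a tunnel. Next, take any connected collection $\mc C$ of at most $h$ boxes, and any division of its neighboring boxes into two classes $\mc X$ and $\mc Y$. Consider the paths inside $\bigcup\mc C$ that start next to a box of $\mc X$ and end next to a box of $\mc Y$. Fix a largest family of vertex-disjoint paths of this kind. By Menger's theorem, some set $Z(\mc C,\mc X)\subseteq\bigcup\mc C$ of the same size meets every path of this kind. Extend each path of the family by one vertex into $\mc X$ and one into $\mc Y$, and add it to the list. Every tunnel thus joins surface vertices of two different boxes.

\begin{framed}
\noindent\textbf{TuPo} (Tunnel pooling). Generate each pool independently as follows.
\begin{itemize}
\item Choose, independently and uniformly, an \emph{anchor} in each block and a \emph{hub} in each box. Join the anchors of each pair of adjacent blocks by a route. These routes form the \emph{backbone}.
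\item Form the following \emph{atoms}: each tunnel, together with the routes from its ends to their hubs; each segment, together with the route from its foot to its hub; and $K$ copies of the route from each anchor to its hub.
\item Select each atom independently with probability $1/K$. In the union of the backbone and the selected atoms, take the component that contains the backbone.
\end{itemize}
\end{framed}
Routing through random intermediate vertices is an idea of Valiant and Brebner \cite{VB}. The tunnels provide a maximum flow across every place where a fence could stand.

\begin{theorem}\label{thm:torus}
(Sharp threshold) Fix $D\ge2$ and $\delta>0$, and let $G=\ZZ_n^D$. Suppose that
\begin{equation}\label{eq:regime}
K\to\infty,\qquad \ell/K\to\infty,\qquad \ell\le N^{1-\delta},\qquad \beta_D\,\ell^{1-1/D}/K\to\phi\in[0,\infty].
\end{equation}
\begin{enumerate}[(a)]
\item If $\phi<1$, then $\Mun=(1-\phi+o(1))\,KN/\ell$ and $\Mnu=\Theta(KN/\ell)$.
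\item If $\phi>1$, then $\Mun$ and $\Mnu$ are both $\Theta(K\log N)$.
\end{enumerate}
The implied constants depend only on $D$, $\delta$ and $\phi$.
\end{theorem}

\subsection{Diluted Tests on the Torus}
With dilution, a pool can cross a fence and still be negative. The next algorithm uses this.
\begin{framed}
\noindent\textbf{DiAl} (Dilution based algorithm).
\begin{itemize}
\item For each test, choose new hubs and join the hubs of adjacent boxes by routes.
\item \emph{Call} each segment $b$ independently with probability $1/K$. If $b$ is called, add the route from a uniform vertex of $b$ to its hub, changing the first coordinate last. Then add $b$ itself with probability $1/2$.
\item Among the tests that call $b$, let $\hat p_0(b)$ be the fraction of negative outcomes when $b$ is not added, and $\hat p_1(b)$ the fraction when it is added.
\item Accept $b$ if $\hat p_0(b)\ge g-\xi$ and $\hat p_0(b)-\hat p_1(b)\le2\xi$, for constants $g,\xi>0$. Output $N-\ell$ vertices from accepted segments.
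\end{itemize}
\end{framed}

\begin{theorem}\label{thm:dil}
(Non-uniform recovery under dilution) In the setting of Theorem~\ref{thm:torus}, let $\phi>0$, and fix $u\in(0,1)$ and $q\in[0,1)$. For suitable constants $\epsilon,g,\xi$ and each given defective set, \textbf{DiAl} with $O(K\log N)$ tests succeeds with probability at least $1-1/N$ for large $N$. In contrast, if $u=0$ and $\phi<1$, then non-uniform recovery needs $\Omega(KN/\ell)$ tests for every $q$.
\end{theorem}

\subsection{General Graphs}
Call $A\subseteq V$ a \emph{$(k,x)$-pocket} if $|\partial A|\le k$ and $|A|\ge x$. Let $\nu(k,x)$ be the largest number of disjoint $(k,x)$-pockets. Large sets with small boundary also underlie Kleinberg's work on detecting network partitions \cite{Kleinberg}.

\begin{theorem}\label{thm:gen}
(Bounded degree) For every $\Delta$ there is a constant $C$ with the following property. If $G$ is connected with maximum degree at most $\Delta$, and $5\le K\le\ell<N$, then
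\[
\frac K{30}\,\nu\Bigl(\frac K2,\,2\ell\Bigr)\le\Mnu\le\Mun\le CK\log^2K\,\log N\;\nu\Bigl(CK\log K,\,\frac\ell C\Bigr).
\]
\end{theorem}

\begin{theorem}\label{thm:planar}
(Planar graphs) There is an absolute constant $c$ such that, for every planar graph and all $K\le\ell<N$,
\[
\Mun\ge\bigl(1-c\,(\ell/K^2)^{1/3}\bigr)\,KN/\ell .
\]
\end{theorem}

\section{Discussion on the Theoretical Guarantees}\label{sec:disc}
\begin{enumerate}[(a)]
\item Size of the jump: For $D=2$ we have $\beta_2=\sqrt8$, so the threshold is $\ell=K^2/8$; see Table~\ref{tab}. For $K\approx N^{1/4}$, moving $\ell$ from one percent above the threshold to one percent below it raises the number of tests from order $N^{1/4}\log N$ to order $N^{3/4}$. Above the threshold, the noiseless $O(K\log N)$ guarantee of \cite{SM15} extends to connected pools, with the same decoder. Below it, no design or decoder comes close.

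\item Effect of dilution: Take $D=2$, $K=\lceil\log N\rceil$ and $\ell=\lfloor K^2/9\rfloor$. Non-uniform recovery needs $\Omega(N/\log N)$ noiseless tests, but only $O(\log^2N)$ diluted tests. This is consistent with data processing, because a diluted outcome depends on the number of defectives in the pool and cannot be simulated from the noiseless outcome.

\item Expanders: Suppose that $G$ has bounded degree and that $|\partial A|\ge a|A|$ whenever $|A|\le N/2$, for a fixed $a>0$. If $\ell>(C^2/a)K\log K$, every pocket in the upper bound of Theorem~\ref{thm:gen} has more than $N/2$ vertices, so $\nu=1$. Thus $O(K\log^2K\log N)$ connected pools certify all but $O(K\log K)$ vertices, for every defective set.

\item The regime $L=\alpha N$: On a graph with a Hamiltonian path, cutting the path into pieces of $\lfloor\ell/K\rfloor$ vertices gives
\begin{equation}\label{eq:ham}
\Mun\le\bigl\lceil N/\lfloor\ell/K\rfloor\bigr\rceil .
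\end{equation}
If the graph is also planar, $\alpha\in(0,1)$ is fixed and $\sqrt N\ll K\ll N$, Theorem~\ref{thm:planar} therefore gives $\Mun=(1+o(1))K/(1-\alpha)$. Arbitrary pools need only $O(K\log\frac1{1-\alpha})$ tests for $\alpha\ge1/2$.

\item Limitations: The lower bounds apply in particular to pools that are simple paths, but the upper bounds other than \eqref{eq:ham} use general walks. Theorem~\ref{thm:torus} does not cover $\phi=1$. The two sides of Theorem~\ref{thm:gen} evaluate $\nu$ at different arguments, and can be far apart near a threshold.
\end{enumerate}

\begin{table}[t]
\centering
\caption{Number of tests on $\ZZ_n^2$ when $K\to\infty$, $\ell/K^2\to\lambda$ and $\ell\le N^{1-\delta}$.}\label{tab}
\begin{tabular}{|l|c|c|}\hline
 & $0<\lambda<1/8$ & $\lambda>1/8$\\ \hline
No noise, uniform & $(1-\sqrt{8\lambda}+o(1))\,N/(\lambda K)$ & $\Theta(K\log N)$\\ \hline
No noise, non-uniform & $\Theta(N/K)$ & $\Theta(K\log N)$\\ \hline
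Fixed dilution, non-uniform & $O(K\log N)$ & $O(K\log N)$\\ \hline
\end{tabular}
\end{table}

\section{Proofs of the Main Results}\label{sec:proofs}
\subsection{Proof of Theorem~\ref{thm:torus}}
The main step is the following proposition. Apart from a small error, the region that \textbf{TuPo} fails to certify is paid for at the full isoperimetric price, by defectives \emph{outside} that region.

\begin{proposition}\label{prop:main}
For every $\eta\in(0,1)$ there are $\epsilon,h,C$, depending only on $\eta$ and $D$, such that the following holds for $K\ge C$ and $n\ge C\sigma$. There is a design of at most $CK\log N$ \textbf{TuPo} pools for which every $S$ of size $K$ admits a union of boxes $A$ with
\begin{align}
\beta_D|A|^{1-1/D}&\le|S\setminus A|+2\eta K,\label{eq:p1}\\
|U(S)\setminus A|&\le\eta\sigma^D.\label{eq:p2}
\end{align}
\end{proposition}
We first deduce the theorem.

\subsubsection{Lower bounds}
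Let $\phi<1$, and let $A$ be the largest ball about the origin with $|A|\le\ell$. Its radius is $o(n)$, so $|\partial A|=(\phi+o(1))K$. Also $|A\cup\partial A|>\ell$. By Lemma~\ref{lem:fence}(a), each of the $N$ translates of $A$ contains at least $(1-\phi-o(1))K$ pools. A pool lies in at most $|A|\le\ell$ translates. Hence $\Mun\ge(1-\phi-o(1))KN/\ell$.

For non-uniform recovery, fix $\theta>0$ with $(1+\theta)\phi<1$, and use balls of size $(1+\theta+o(1))\ell$. Lemma~\ref{lem:fence}(b) gives $\EE\,m(A)=\Omega(K)$ for each translate. The same count gives $\Omega(KN/\ell)$ tests, for $u=0$ and any $q$. Finally, for any $\phi$, Lemma~\ref{lem:fence}(b) with $A=V$ gives $\Mnu=\Omega(K\log N)$.

\subsubsection{Upper bounds}
If $\phi=0$, use \eqref{eq:ham}. Otherwise,
\[
\ell/\sigma^D\to(\phi/\beta_D)^{D/(D-1)}>0 .
\]
Hence $\sigma=o(n)$, and Proposition~\ref{prop:main} applies. If $\phi>1$ and $\eta$ is small, it gives
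\[
|U(S)|\le\Bigl[\bigl((1+2\eta)/\beta_D\bigr)^{D/(D-1)}+\eta\Bigr]\sigma^D\le\ell .
\]
This proves (b).

Now let $0<\phi<1$. For small $\eta$, put
\[
\ell'=\ell-\eta\sigma^D,\qquad K'=(1+2\eta)K-\beta_D(\ell')^{1-1/D},\qquad t=\lfloor\ell'/K'\rfloor .
\]
Cut a Hamiltonian path of each box into pieces of $t$ vertices, with at most one shorter piece, and add these pieces to the design. If $|A|\le\ell'$, then $|U(S)|\le\ell$ by \eqref{eq:p2}. If $|A|>\ell'$, then $|S\cap A|\le K'$ by \eqref{eq:p1}. The new pools then leave at most $tK'\le\ell'$ vertices of $A$ uncertified, and again $|U(S)|\le\ell$.

There are $O(N/\ell)$ boxes, and $t\to\infty$. So the number of pools is at most
\[
N/t+O(N/\ell)+O(K\log N)=(1+o(1))\,K'N/\ell' .
\]
Letting $\eta\to0$ proves (a).

\subsection{Proof of Proposition~\ref{prop:main}}
\subsubsection{Routes and constants}
Let $y$ and $a$ be independent and uniform on products of intervals. Suppose that each interval has length at least $s$, except possibly for the coordinate of $y$ that is changed first. Then, for a fixed order of the coordinates and any vertex $x$,
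\begin{equation}\label{eq:route}
\PP(x\text{ lies on the route from $y$ to $a$})\le D\,s^{1-D}.
\end{equation}
Indeed, on each of the $D$ legs, the $D-1$ constant coordinates are independent, and each is uniform on at least $s$ values.

Put $\kappa=2^{D+1}D^2$. Apply \eqref{eq:route} to each face of a box and to the whole box. The expected number of vertices whose route to the hub contains a given $x$ is then at most $\kappa s$. The expected number of surface vertices with this property is at most $\kappa$.

Define
\[
J=\Bigl\lceil\frac{16D\kappa}\eta\Bigr\rceil,\qquad h=\bigl\lceil16\kappa(2J)^D\epsilon^{1-D}\bigr\rceil,\qquad\gamma=\min\Bigl\{\frac{\epsilon^{D-1}}2,\frac\eta{8D^2h^2}\Bigr\},
\]
where $\epsilon$ is so small that, for all large $K$,
\begin{equation}\label{eq:small}
h(2s)^D+12\kappa sK\le\eta\sigma^D .
\end{equation}
This is possible because $K\sigma=\sigma^D$, so that the left side is $O(J^D\epsilon)\sigma^D$. In the rest of this proof, constants depend only on $\eta$ and $D$. Let $\omega$ be a constant bound on the number of boxes in a block.

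\subsubsection{Definition of $A$}
Fix $S$. Call a vertex \emph{bad} if its route to the random hub of its box is dirty with probability greater than $1/4$, and \emph{good} otherwise. Defectives are bad. By the estimates above, a box $Q$ has
\begin{equation}\label{eq:bad}
\text{at most $4\kappa|S\cap Q|$ bad surface vertices and at most $4\kappa s|S\cap Q|$ bad vertices.}
\end{equation}

Call a box \emph{heavy} if it has more than $s^{D-1}/(16\kappa)$ defectives. There are at most $16\kappa\epsilon^{1-D}$ heavy boxes. Measure distances between boxes in their adjacency graph. For some $j\in\{1,\dots,J\}$, the boxes at distance exactly $j$ from the set of heavy boxes contain at most $K/J$ defectives. Let $\mc H$ consist of the boxes at distance less than $j$ from that set, and let $H$ be their union. Then $|\mc H|\le h$. Call the other boxes \emph{free}. The free boxes adjacent to $\mc H$ contain at most $K/J$ defectives in total.

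A tunnel is \emph{usable} if it is clean and both its ends are good. Two free boxes are \emph{linked} if at least $\gamma K$ usable tunnels join them. Adjacent free boxes are always linked: at least $s^{D-1}$ disjoint edges join them, and by \eqref{eq:bad} at most $s^{D-1}/2$ of these have a bad end.

By \eqref{eq:route} for blocks, a vertex lies on the backbone with probability at most $2D^2\bar s^{1-D}\le1/(4K)$. So the backbone is clean with probability at least $3/4$. By \eqref{eq:small} and \eqref{eq:bad}, at most $\sigma^D$ vertices are bad or lie in $H$, which is less than a quarter of any block. Hence each block contains a free box $Q$ with
\begin{equation}\label{eq:exposed}
\PP(\text{the backbone is clean, and the anchor of the block is a good vertex of }Q)\ge\frac1{2\omega}.
\end{equation}
Call such boxes \emph{exposed}. A free box is \emph{reachable} if a chain of links, possibly empty, leads from it to an exposed box. Let $A$ be the union of the free boxes that are not reachable.

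In a block that does not meet $H$, every box is reachable by a chain inside the block. Therefore $A\cup H$ lies in at most $h$ blocks, and every reachable box has a chain of at most $(h+1)\omega$ distinct boxes.

\subsubsection{Proof of \eqref{eq:p1}}
For each connected component $\mc C$ of $\mc H$, let $\mc X$ be its unreachable neighbors and $\mc Y$ its reachable neighbors. Let $Z$ be the union of the sets $Z(\mc C,\mc X)$. The corresponding families contain $|Z|$ tunnels in total, and their interiors are disjoint subsets of $H$.

We count these tunnels. At most $|S\cap H|$ have a dirty interior. A vertex is an end of at most $2D$ of them, so by \eqref{eq:bad} at most $8D\kappa K/J\le\eta K/2$ have a bad end. The others are usable. Each joins an unreachable neighbor of $\mc H$ to a reachable one. There are at most $(2Dh)^2$ such pairs of boxes, and none is linked. So at most $(2Dh)^2\gamma K\le\eta K/2$ of the tunnels are usable. Thus
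\[
|Z|\le|S\cap H|+\eta K\le|S\setminus A|+\eta K .
\]

Any path from $A$ to a reachable box contains a subpath of the same kind whose interior lies in $H$. This interior is nonempty, since adjacent free boxes are linked. It lies in one component $\mc C$, and so it meets $Z(\mc C,\mc X)$. Let $A'$ be the union of the components of $G-Z$ that meet $A$. We have shown that $A\subseteq A'\subseteq A\cup H$, and clearly $\partial A'\subseteq Z$.

The set $A'$ lies in at most $h$ blocks. If $n/\sigma$ is large, it therefore misses a whole slab of blocks in each coordinate direction. So it embeds in $\ZZ^D$ with the same boundary size. For large $K$, \eqref{eq:iso} gives $\beta_D|A'|^{1-1/D}\le|Z|+\eta K$, and \eqref{eq:p1} follows.

\subsubsection{Proof of \eqref{eq:p2}}
Call a segment \emph{eligible} if it is clean, has a good foot and lies in a reachable box. We claim that there is a constant $c>0$ such that, for any set $B$ of $K$ eligible segments,
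\begin{equation}\label{eq:hit}
\PP(\text{a \textbf{TuPo} pool is clean and contains a segment of }B)\ge c .
\end{equation}

Let $X$ be the number of dirty atoms, selected or not. A box is involved in a bounded number of tunnel families. Within one family, a vertex is interior to at most one tunnel and is an end of at most $2D$. The route estimates then show that each vertex lies in a bounded expected number of tunnel atoms and segment atoms. For anchor atoms, the expected number is at most $K\kappa s/\bar s^D\le\kappa$. Hence $\EE X\le C_1K$ for a constant $C_1$.

Fix $b\in B$ and a chain $Q_0,\dots,Q_r$ of distinct boxes, where $b\subseteq Q_0$, the box $Q_r$ is exposed, and $r<(h+1)\omega$. For each link, designate the atoms of $\lceil\gamma K\rceil$ usable tunnels. Also designate the $K$ anchor atoms of the block of $Q_r$. Let $\pi$ be a choice of one atom from each of these $r+1$ disjoint groups. There are at least $\gamma^rK^{r+1}$ choices.

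Condition on anchors for which the event in \eqref{eq:exposed} holds with $Q=Q_r$. The atom of $b$ and the atoms of $\pi$ are then all clean provided that, in each $Q_i$, two specified good vertices have clean routes to the hub. This has probability at least $1/2$ in each box, independently. So these atoms and the backbone form a clean connected set with probability at least $c_1\triangleq2^{-(h+1)\omega}/(2\omega)$. By Markov's inequality, with probability at least $c_1/2$ we also have $X\le C_2K$, where $C_2=2C_1/c_1$.

Let $\mc E(b,\pi)$ be the event that all this holds and, in addition, that
\begin{itemize}
\item the atom of $b$ and the atoms of $\pi$ are selected;
\item no dirty atom, no other designated atom and no atom of another segment of $B$ is selected.
\end{itemize}
On this event, the pool is clean and contains $b$. The selections are independent of the anchors and hubs, and $(1-1/K)^K\ge1/4$. Therefore
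\[
\PP(\mc E(b,\pi))\ge\frac{c_1}2\,K^{-(r+2)}\,4^{-(C_2+r+2)} .
\]
The events $\mc E(b,\pi)$ are pairwise disjoint. Summing over $\pi$ gives at least $c/K$ for each $b$, and summing over $b$ gives \eqref{eq:hit}.

There are at most $N^{2K}$ pairs $(S,B)$. By a union bound, some design of $\lceil(3/c)K\log N\rceil$ pools leaves fewer than $K$ eligible segments not fully certified, for every $S$. At most $K$ segments are dirty, and at most $4\kappa K$ have a bad foot. Hence
\[
|U(S)\setminus A|\le|H|+2s(4\kappa+2)K\le\eta\sigma^D
\]
by \eqref{eq:small}. This completes the proof.

\subsection{Proof of Theorem~\ref{thm:dil}}
The lower bound was proved with Theorem~\ref{thm:torus}. For the upper bound, since $\phi>0$, we can fix $\epsilon$ such that $2s(2^DD+1)K\le\ell$ for large $N$.

Let $R_b$ be the route that is added when $b$ is called. By \eqref{eq:route}, every vertex $x$ satisfies $\sum_b\PP(x\in R_b)\le2^DD$. Call $b$ \emph{visible} if $\EE|R_b\cap S|\le1$. All but at most $2^DDK$ segments are visible.

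Let $P$ be the pool, conditioned on $b$ being called but not added. If $b$ is added, the pool is distributed as $P\cup b$. Let $p_0$ and $p_1$ be the probabilities of a negative outcome in these two cases. Every vertex lies in $P\setminus R_b$ with probability at most $C_3/K$, where $C_3=2D^2\epsilon^{1-D}+2^DD+1$. Set
\[
g=(1-q)u^{C_3+1},\qquad\xi=(1-u)g/20 .
\]
If $b$ is clean and visible, then \eqref{eq:model} and Jensen's inequality give $p_1=p_0\ge g$.

Suppose instead that $b$ contains a defective $x$. The route $R_b$ contains $x$ only if it starts at $x$ or the hub lies on $b$. So $\PP(x\in P)\le2/s+C_3/K=o(1)$, and
\begin{equation}\label{eq:gap}
p_0-p_1=(1-q)\,\EE\bigl[u^{|P\cap S|}\bigl(1-u^{|(b\setminus P)\cap S|}\bigr)\bigr]\ge(1-u)(p_0-o(1)).
\end{equation}

Each of the two cases occurs in a test with probability $1/(2K)$. Take $C_4K\log N$ tests for a large constant $C_4$. By the Chernoff and Hoeffding bounds, with probability at least $1-1/N$, all of the at most $2N$ estimates are within $\xi$ of their true values. Then every clean visible segment is accepted. An accepted segment has $p_0\ge0.9g$ and $p_0-p_1\le(1-u)g/5$, so it is clean by \eqref{eq:gap}. At most $(2^DD+1)K$ segments are rejected, and they contain at most $\ell$ vertices.

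\subsection{Proof of Theorem~\ref{thm:gen}}
By Lemma~\ref{lem:fence}(b), each $(K/2,2\ell)$-pocket contains at least $(K/2-2)/3\ge K/30$ pools in expectation. Summing over disjoint pockets gives the lower bound.

The upper bound uses two lemmas, proved in Appendices~\ref{app:round} and~\ref{app:tree}. The first decides where pools should start. The second connects a random sample to these starting points without using any edge too often.

\begin{lemma}\label{lem:round}
For $k,x>0$, there is $w:V\to[0,\infty)$ with $w(V)\le16\,\nu(8k,x/2)$ such that $w(A)\ge1$ whenever $|A|\ge x$ and $e(A)\le k$.
\end{lemma}

\begin{lemma}\label{lem:tree}
Consider a connected graph with positive edge capacities $c_e$, a root $\rho$, a set $T\not\ni\rho$ of terminals and an integer $k\ge2$. Write $c(A)$ for the total capacity of the edges leaving $A$, and suppose that
\begin{equation}\label{eq:cut}
c(A)\ge\min\{k,|A\cap T|\}\quad\text{whenever }\rho\notin A .
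\end{equation}
Let $R$ contain each terminal independently with probability $1/k$. Then there is a random tree $F$, jointly distributed with $R$, that contains $R\cup\{\rho\}$, has all its leaves in this set, and satisfies
\[
\PP(e\in F)\le80\,c_e\log(2k)/k\quad\text{for every edge }e .
\]
\end{lemma}

\subsubsection{Units}
For any integer $1\le t\le N$, we can partition $V$ into connected sets, called \emph{units}, with sizes between $t$ and $\Delta(t-1)+1$. To do so, root a spanning tree at a leaf, and repeatedly cut off a minimal rooted subtree with at least $t$ vertices. Merge any remainder into the last subtree removed.

Let $k\ge2$ be the least integer with $321\Delta\log(2k)/k\le1/(4K)$. Then $K\le k=O(K\log K)$, with constants depending on $\Delta$.

Suppose first that $\ell<3\Delta k$. Take $t=\max\{1,\lfloor\ell/(\Delta K)\rfloor\}$ and test each unit. Units have at most $\ell/K$ vertices, so this succeeds, and there are at most $2\Delta KN/\ell$ of them. Every set of $\ell$ vertices is a $(3\Delta^2k,\ell)$-pocket, so $\nu(3\Delta^2k,\ell)\ge\lfloor N/\ell\rfloor$. The bound follows in this case.

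From now on, let $t=\lfloor\ell/(3\Delta k)\rfloor\ge1$. Let $T_0$ contain one vertex from each unit.

\subsubsection{The cut condition}
Take $w$ from Lemma~\ref{lem:round} with $x=kt\ge\ell/(6\Delta)$. Give each edge of $G$ capacity $4$. Add a root $\rho$, joined to each $v$ with $w(v)>0$ by an edge of capacity $4kw(v)$. For $A\subseteq V$,
\begin{equation}\label{eq:big}
|A\cap T_0|\ge2k\quad\Longrightarrow\quad c(A)\ge4k .
\end{equation}
This is clear if $e(A)\ge k$. Otherwise $A$ splits fewer than $k$ units, so it contains $k$ whole units, and then $w(A)\ge1$.

Let $A_0\subseteq V$ be maximal subject to $c(A_0)\le|A_0\cap T_0|<2k$. Such a set exists, since the empty set qualifies. We claim that $T=T_0\setminus A_0$ satisfies \eqref{eq:cut}. If $A$ violates \eqref{eq:cut}, then $A\not\subseteq A_0$, and $|A\cap T_0|<2k$ by \eqref{eq:big}. Hence
\[
c(A\cup A_0)\le c(A)+c(A_0)\le|(A\cup A_0)\cap T_0|<4k .
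\]
By \eqref{eq:big} again, $|(A\cup A_0)\cap T_0|<2k$. This contradicts the maximality of $A_0$.

\subsubsection{The design}
In one \emph{batch}, draw $(R,F)$ from Lemma~\ref{lem:tree}. Let $W$ consist of the vertices of $F-\rho$ and the units of the terminals in $R$. Test each component of the subgraph of $G$ induced by $W$. The number of components is at most the degree of $\rho$ in $F$, whose expectation is at most $320\,w(V)\log(2k)$.

A vertex lies in $W$ only if its unit is sampled or one of its edges in $G$ belongs to $F$. This has probability at most $321\Delta\log(2k)/k\le1/(4K)$. So, for any $S$ of size $K$ and any $B\subseteq T$ of size $k$,
\[
\PP(W\text{ is clean and }R\cap B\ne\emptyset)\ge1-\tfrac14-(1-1/k)^k>\tfrac13 .
\]
Take $\lceil3(K+k)\log N\rceil+3$ independent batches. With probability greater than $1/2$, this event occurs at least once for each of the at most $N^{K+k}$ pairs $(S,B)$. With probability at least $1/2$, the number of pools is at most twice its mean. Fix a design with both properties. Its size is
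\[
O\bigl(k\log k\,\log N\;\nu(8k,\ell/(12\Delta))\bigr).
\]
For every $S$, fewer than $k$ units with a terminal in $T$ fail to be fully certified, and there are fewer than $2k$ other units. Thus $|U(S)|\le3k\Delta t\le\ell$.

\subsection{Proof of Theorem~\ref{thm:planar}}
We use Frederickson's division theorem \cite{Fred}. For $r_0\le r\le N$, where $r_0$ is an absolute constant, a planar graph is covered by vertex sets $V_i$ of size at most $r$ with the following properties. Each edge lies within some $V_i$. Moreover, $\sum_ib_i\le c'N/\sqrt r$, where $b_i$ is the number of vertices that $V_i$ shares with other sets and $c'$ is an absolute constant.

Put $\theta=(\ell/K^2)^{1/3}$ and $r=\lceil\theta\ell\rceil$. We may assume that $\theta<1/c$. Then $K\ge\theta^{-3}$ is large, and $K^{2/3}\le r\le2\theta\ell\le N$.

Consider a design of $M$ pools that permits uniform recovery. Let $A_i$ be the unshared part of $V_i$, and choose a partition of $V$ into sets $P_i\subseteq V_i$. Making the shared vertices of $V_i$ defective, together with one vertex from each pool inside $A_i$, leaves all of $P_i$ uncertified. This costs at most $b_i+m(A_i)$ defectives. These costs sum to at most $M+c'N/\sqrt r$.

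Take the nonempty $P_i$ in increasing order of cost per vertex, until their total size exceeds $\ell$. This size is at most $\ell+r$. By Lemma~\ref{lem:fence}(a), the cost is at least $K$. Therefore
\[
K\le\frac{\ell+r}N\Bigl(M+\frac{c'N}{\sqrt r}\Bigr).
\]
Since $N/\sqrt r\le\theta KN/\ell$, we obtain $M\ge(1-(2+c')\theta)KN/\ell$.

\section{Conclusions}
We have related the cost of finding non-defective items with connected pools to the regions that the defectives can enclose. On tori, in the regime \eqref{eq:regime}, the isoperimetric constant gives both the noiseless threshold and the leading constant for uniform recovery below it. Dilution lets pools cross fences and removes this threshold. On connected graphs of bounded degree, the relation holds up to the logarithmic losses in Theorem~\ref{thm:gen}. It remains open whether the argument $CK\log K$ in that theorem can be replaced by $CK$, and whether simple paths attain the threshold of Theorem~\ref{thm:torus}.

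\appendix
\subsection{Proof of Lemma~\ref{lem:fence}}\label{app:fence}
(a) The set $U(S)$ contains $S$ and grows with $S$, so we may assume that $|S|=K-1$. Suppose that $|U(S)|>\ell$. The sets $S\cup\{v\}$ with $v\in U(S)\setminus S$ all give the same outcomes. The output must avoid their union $U(S)$, which is impossible. For the second statement, let $S$ consist of $\partial A$ and one vertex from each pool inside $A$. A pool that meets $A$ either lies in $A$ or meets $\partial A$. So $U(S)\supseteq A\cup\partial A$, which forces $|S|\ge K$.

(b) Let $j=K-|\partial A|$ and $I=j\log_2(|A|/\ell)$. Let $S$ consist of $\partial A$ and a uniform $j$-subset of $A$. Condition on the design, the additive noise and the decoder's randomness. Only the pools inside $A$ have outcomes that depend on the subset, so there are at most $2^{m(A)}$ possible outputs. Each is correct for a fraction at most $\binom\ell j/\binom{|A|}j\le2^{-I}$ of the subsets. Hence
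\[
\tfrac12\le\EE\min\{1,2^{m(A)-I}\}\le\tfrac14+\tfrac34\,\PP(m(A)>I-2).
\]
So $m(A)>I-2$ with probability at least $1/3$, and the claim follows.

\subsection{Proof of Lemma~\ref{lem:round}}\label{app:round}
Let $\tau$ be the least possible value of $w(V)$. By linear programming duality, the sets with $|A|\ge x$ and $e(A)\le k$ carry weights $y_A\ge0$ such that $\sum_Ay_A=\tau$ and $\sum_{A\ni v}y_A\le1$ for all $v$. Sample each set independently with probability $y_A/8$, and let $Y$ be the number sampled. For a sampled $A$, let $A'$ be the part of $A$ that lies in no other sampled set. The sets $A'$ are disjoint.

An edge that leaves some $A'$ also leaves some sampled set, and it leaves at most two of the sets $A'$. So $\sum e(A')\le2kY$, and at most $Y/4$ of the sets have $e(A')>8k$. Given that $A$ is sampled, $\EE|A\setminus A'|\le|A|/8$. So $|A'|<|A|/2$ with probability at most $1/4$. Since $|\partial A'|\le e(A')$, the expected number of $(8k,x/2)$-pockets among the sets $A'$ is at least $\EE Y/2=\tau/16$.

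\subsection{Proof of Lemma~\ref{lem:tree}}\label{app:tree}
We pass from congestion to lengths by the minimax theorem, as in \cite{Racke}. The vectors $(\PP(e\in F)/c_e)_e$ arising from admissible random trees form a compact convex set. It therefore suffices to prove the following. For any edge lengths $d_e>0$ with $\sum_ec_ed_e=1$, the shortest tree containing $R\cup\{\rho\}$ has expected length at most $80p/k$, where $p=\log(2k)>1$. Zero lengths follow by continuity.

Let $d$ be the shortest-path metric. Let $r_x$ be the least radius for which the closed ball about $x$ contains $\rho$ or at least $k$ terminals. Then $|r_x-r_y|\le d(x,y)$.

\subsubsection{Small scales}
We first show that
\begin{equation}\label{eq:radii}
\sum_{v\in T}r_v\le18p .
\end{equation}
For $v\in T$, let $g_v(x)=\max\{0,r_x-2d(x,v)\}$. If $g_v(x)>0$, then $d(x,v)<r_x$ and $d(x,v)<r_v$. So the vector $g(x)=(g_v(x))_{v\in T}$ has fewer than $k$ nonzero entries. Also, the support of each $g_v$ avoids $\rho$ and contains fewer than $k$ terminals. Each $g_v$ is $3$-Lipschitz, so
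\[
\|g(x)-g(y)\|_p\le3(2k)^{1/p}d(x,y)\le9\,d(x,y).
\]

We now apply the Mazur map, in the manner of \cite{Mat}. For nonnegative vectors, define $\Phi(g)_v=g_v^p/\|g\|_p^{p-1}$ and $\Phi(0)=0$. Then $\|\Phi(g)\|_1=\|g\|_p$. By H\"older's inequality, the derivative of $\Phi$ in a direction $z$ has $1$-norm at most $p\|z\|_p+(p-1)\|z\|_p$. Hence $f(x)=\Phi(g(x))$ satisfies
\[
\|f(x)-f(y)\|_1\le18p\,d(x,y),
\]
and $\|f(x)\|_1\ge g_x(x)=r_x$ for $x\in T$.

Apply \eqref{eq:cut} to the level sets $\{f_v>a\}$, and integrate over $a>0$. This gives
\[
\sum_{x\in T}f_v(x)\le\sum_{e=xy}c_e\,|f_v(x)-f_v(y)| .
\]
Summing over $v$ proves \eqref{eq:radii}.

\subsubsection{Large scales}
Start with $Z=\{\rho\}$. Scan the terminals in increasing order of $r_v$, and add $v$ to $Z$ if $d(v,Z)>4r_v$. At the end, every terminal $v$ is within $4r_v$ of $Z$. Moreover, distinct $v,z\in Z$ satisfy $d(v,z)>4\max\{r_v,r_z\}$.

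Let $\mu$ be the length of a minimum spanning tree of $Z$ in the metric $d$. Rooting this tree at $\rho$ shows that $\mu\ge4\sum_{v\in Z}r_v$. We bound $\mu$ by growing moats, as in \cite{GW}.

For $a>0$, join the points of $Z$ at distance at most $2a$. Let $\zeta(a)$ be the number of components that do not contain $\rho$. By Kruskal's algorithm, $\mu=2\int_0^\infty\zeta(a)\,da$. For each such component $Y$, let $A_Y=\{x:d(x,Y)\le a\}$. These sets are disjoint and avoid $\rho$. Unless $Y=\{v\}$ with $a<r_v$, some $v\in Y$ has $r_v\le a$. The set $A_Y$ then contains $k$ terminals, and $c(A_Y)\ge k$.

If an edge $e$ leaves $A_Y$ from its endpoint $x$, then $d(x,Z)\le a<d(x,Z)+d_e$. Each endpoint of $e$ therefore contributes at most $c_ed_e$ to the integral below, and
\[
\frac{k\mu}4\le k\Bigl(\frac\mu2-\sum_{v\in Z}r_v\Bigr)\le\int_0^\infty\sum_Yc(A_Y)\,da\le2 .
\]
Thus $\mu\le8/k$.

Finally, realize the spanning tree by shortest paths, and join each $v\in R$ to $Z$ by a shortest path. By \eqref{eq:radii}, the expected total length is at most $8/k+72p/k\le80p/k$. A minimal subtree containing $R\cup\{\rho\}$ is no longer, and this proves the lemma.

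\end{document}
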